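\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Global Convergence of Neural Energy Descent at Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that neural energy descent (NED), also known as Dirac--Frenkel or natural gradient dynamics, converges for a class of one-hidden-layer networks of finite width with all weights trained. The class contains ReLU$^k$ networks in every dimension. For supervised learning, NED on the population loss converges from standard random initialization at an algebraic rate in the width. For semilinear parabolic equations, NED follows the exact solution for all time with an error within a constant factor of the best error of any network of the same width, once a fixed function is added to the output. Nothing is assumed about the Gram matrix or the residual, and the bounds are uniform as the regularization decreases to zero. The proofs rest on a new approximation theorem: every network close to the solution path has a tangent space of optimal approximation order. The bounds extend to the explicit scheme with random samples at polynomial cost.
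\end{abstract}

\section{Introduction}

Evolving the parameters of a nonlinear model so that its output follows a differential equation is a basic tool in scientific computing and machine learning. At each time, the parameter velocity is found by a linear least squares fit. This idea appears as the Dirac--Frenkel principle \cite{Lubich}, the moving finite element method \cite{Miller}, natural gradient descent \cite{Amari}, and evolutional networks or neural Galerkin schemes \cite{DuZaki,Bruna}. Hao, Wang, Xu and Yang \cite{NED} apply it to the gradient flow of a convex energy and call the result neural energy descent (NED). The exact flow ends at the global minimizer, so a network that follows it has been trained to global optimality. They show that \emph{some} smooth parameter path stays near the exact flow. They leave open the convergence of the path that NED computes, and the effect of random sampling.

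The obstacle is that NED can only move in the tangent space of the current network. The Gram matrix of this space degenerates when an outer weight vanishes or two neurons meet. The speed of the neurons is then uncontrolled, and it is not clear why the tangent space should remain useful.

Existing analyses avoid this obstacle in several ways. Classical quasi-optimality requires a bound on the curvature of the model \cite{Lubich}. Natural gradient descent converges on a finite data set if the network is wide enough for its Jacobian to stay surjective \cite{ZMG}. Regularized Gauss--Newton methods converge in the limit of infinite width \cite{RSS}. Riemannian analyses at finite width assume a nondegenerate Jacobian \cite{Cayci,ZWY}. The closest work is that of Feischl, Lasser, Lubich and Nick \cite[Section 3.2]{FLLN}, who allow singular Gram matrices. They bound the error by the worst approximation error of $\partial_tu$ over the tangent spaces of all networks near the exact solution $u$, and they stress that approximability of $u$ is not sufficient. The smallness of that worst error remains a hypothesis.

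This paper proves that hypothesis, with the optimal order, for one-hidden-layer networks whose units satisfy an ellipticity condition. Let $m$ be the width and $m^{-\gamma}$ the best approximation rate. For ReLU$^k$ networks in $H^q$ we have $\gamma=\frac12+\frac{2(k-q)+1}{2d}$, the exponent of \cite{SiegelXu}. For smooth problems we obtain the following bounds, uniformly in time and in the regularization parameter $\lambda\in[0,m^{-2\gamma}]$.
\begin{itemize}
\item In supervised learning from standard random initialization, NED stays within $O(m^{-\kappa})$ of the exact flow for every $\kappa<\gamma/(2\gamma+1)$ (Theorem \ref{thm:sup}).
\item For parabolic equations, and for supervised learning, the error is $m^{-\gamma}$ up to logarithms if the initial network is subtracted from the output (Theorem \ref{thm:cen}).
\item If the solution has a positive representing density, then from \emph{every} initialization the error is at most a constant times the initial error plus $\sqrt\lambda$ (Theorem \ref{thm:pos}). A fixed offset always achieves positivity. NED then reaches the global minimum over all networks of width $m$ up to a constant factor (Corollary \ref{cor:opt}).
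\end{itemize}
Theorem \ref{thm:disc} transfers these bounds to the sampled Euler scheme. To our knowledge, no earlier result gives optimal a priori rates for these dynamics in general dimension with the inner weights free to move.

The main idea is to use a lower bound on approximation as a stability mechanism. The tangent space can be poor only if the inner weights leave holes in parameter space. A network with holes cannot be close to a function whose representing measure is present everywhere. Hence a small error forces a good tangent space, and a good tangent space keeps the error small. The trajectories of individual neurons never enter.

Several ingredients come from earlier work. Measuring a point set by the sizes of its holes, with upper bounds from local polynomial reproduction and lower bounds from bump functions, follows Krieg and Sonnleitner \cite{KS} and DeVore and Ron \cite{DR}. Optimal rates for ReLU$^k$ networks with frozen, well-distributed inner weights are in \cite{LMX}. Energy estimates on moving meshes go back to Dupont \cite{Dupont}. The link between well-spread neurons and global optimality is familiar from the mean-field theory of gradient descent \cite{CB}.

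The rest of the paper proceeds as follows. Section 2 formulates NED. Section 3 states the approximation and convergence theorems. Section 4 treats time stepping and sampling, and Section 5 concludes. The main proofs are in the appendix.

\section{Formulation of NED}

The domain $\Omega$ carries a probability measure, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. The model is $U(x;\theta)$ and its Jacobian is $D_\theta=\nabla_\theta U(\cdot;\theta)$. We write $U(t)=U(\cdot;\theta(t))$.

\subsection{NED for Supervised Learning}

For a target $f$, the gradient flow of $J(v)=\frac12\|v-f\|^2$ is
\begin{equation}\label{eq:ode}
\partial_tu+u=f,\qquad u(t)=f+e^{-t}(u_0-f).
\end{equation}
With the residual $\mathbf R(\theta)=f-U(\cdot;\theta)$ and a parameter $\lambda\ge0$, NED chooses
\begin{equation}\label{eq:ls}
\dot\theta\in\arg\min_\alpha\ \|D_\theta\alpha-\mathbf R(\theta)\|^2+\lambda|\alpha|^2 .
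\end{equation}
For $\lambda=0$ this includes the Moore--Penrose flow of \cite{NED}, which is the natural gradient flow of the population loss.

\subsection{NED for Solving PDEs}

Let $\V$ be a Hilbert space continuously embedded in $L^2(\Omega)$, and let $\mL$ be the operator of a bounded symmetric form $\mathfrak a$ on $\V$. Consider
\begin{equation}\label{eq:pde}
\partial_tu+\mL u=f(u,x),\qquad u(0)=u_0\in\V .
\end{equation}
We assume that $f(0,\cdot)$, $\partial_uf$ and $\partial_u^2f$ are bounded, and that
$\mathfrak a(v,v)-(\sup\partial_uf)\|v\|^2\ge c\|v\|_\V^2$ for some $c>0$. With $F(v,x)=\int_0^vf(\tau,x)\,d\tau$, the energy
\[
J(v)=\tfrac12\mathfrak a(v,v)-\int_\Omega F(v(x),x)
\]
is then strongly convex on $\V$ and has a Lipschitz derivative. The solution $u(t)$ converges exponentially to the minimizer $u^*$. We also assume
\begin{equation}\label{eq:reg}
\int_0^\infty\big(\|\partial_tu\|_\V+\|\partial_tu\|_\V^2+\|\partial_tu\|_{L^\infty}\big)\,dt<\infty .
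\end{equation}
For second order operators this is the usual parabolic regularity when $\mL u_0-f(u_0,\cdot)$ is bounded. NED is \eqref{eq:ls} with $\mathbf R=f(U,\cdot)-\mL U$. Supervised learning is the case $\V=L^2(\Omega)$, $\mL=I$.

We work with the normal equations of \eqref{eq:ls}. The term $\zeta$ below will account for discretization and sampling.

\begin{definition}\label{def:traj}
An \emph{NED trajectory} is a locally absolutely continuous path $\theta(t)$, on an interval starting at $0$, such that for almost every $t$ and every parameter direction $\beta$,
\begin{equation}\label{eq:ned}
(\dot U,D_\theta\beta)+J'(U)[D_\theta\beta]+\lambda\,\dot\theta\cdot\beta=\zeta(t)\cdot\beta .
\end{equation}
Put $z=|\zeta|/\sqrt\lambda$ and $Z^2=\int z^2\,dt$. If $\lambda=0$, we require $\zeta=0$ and put $z=Z=0$.
\end{definition}

\begin{lemma}\label{lem:energy}
For $t_0\le t$, every NED trajectory satisfies
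\begin{equation}\label{eq:energy}
J(U(t))+\int_{t_0}^t\Big(\|\dot U\|^2+\frac\lambda2|\dot\theta|^2\Big)\le J(U(t_0))+\frac12Z^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $\beta=\dot\theta$ and use $\zeta\cdot\dot\theta\le\frac\lambda2|\dot\theta|^2+\frac12z^2$.
\end{proof}

For the networks below, with $\lambda>0$ and $\zeta=0$, Peano's theorem and \eqref{eq:energy} give a trajectory on $[0,\infty)$ from every initial parameter. For $\lambda=0$ we claim neither uniqueness nor global existence, and our bounds hold for every trajectory on its whole interval of definition. By \eqref{eq:energy} and the Arzel\`a--Ascoli theorem, the regularized paths $U(t)$ have a subsequence, as $\lambda\downarrow0$, that converges weakly in $\V$ at every $t\ge0$. Our bounds pass to all such limits.

\section{Approximation and Convergence Theory for NED}

We first describe the networks. Let $\Sigma$ be the sphere $\mathbb S^d$ or a flat $d$-dimensional torus. Let $w\mapsto\phi_w$ be a $C^1$ map from $\Sigma$ to $\V$ whose values, the \emph{units}, are uniformly bounded functions. Let $\PP\subset\V\cap L^\infty$ be a finite-dimensional space of skip terms, possibly $\{0\}$. We set
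\[
N(x;\theta)=\sum_{j=1}^ma_j\phi_{w_j}(x)+p(x),\qquad U(x;\theta)=N(x;\theta)+\ell(x),
\]
where $p\in\PP$ and $\ell\in\V$ is a fixed offset. The parameter is $\theta=(a,w_1,\dots,w_m)$, where $a$ collects the $a_j$ and the coefficients of $p$. All of $\theta$ is trained, and $a$ is unconstrained.

\begin{definition}\label{def:ell}
Let $Y\subset\R^d$ be a finite union of disjoint closed unit cubes and let $\chi:Y\to\Sigma$ be smooth. For a finite signed measure $\nu$ on $Y$, put $\Lambda\nu=\int_Y\phi_{\chi(y)}\,d\nu(y)$. The units are \emph{elliptic of order} $s>d/2$ if, for some such $Y$ and $\chi$:
\begin{enumerate}[label=(E\arabic*)]
\item Each unit has the form $\phi_w=\pm\phi_{\chi(y(w))}+p_w$, with $p_w$ in a bounded subset of $\PP$. For uniformly distributed $w$, the point $y(w)$ has a density bounded away from zero on $Y$.
\item $\|\Lambda\nu\|_\V\le C\sup\{\int\psi\,d\nu:\|\psi\|_{H^s(Y)}\le1\}$.
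\item $|\int\psi\,d\nu|\le C\|\psi\|_{H^s(\R^d)}\|\Lambda\nu+p\|_\V$ for all $\psi\in C_c^\infty(\operatorname{int}Y)$ and $p\in\PP$.
\end{enumerate}
We put $\gamma=s/d$. The space $\B$ consists of the functions $g=\Lambda\rho+p$ with a \emph{density} $\rho\in L^\infty(Y)$ and $p\in\PP$. This representation is unique by (E3), and we set $\|g\|_\B=\|\rho\|_{L^\infty}+\|p\|$.
\end{definition}

Let $\sigma_k(t)=\max\{t,0\}^k$. In the next proposition, the measure on $\Omega$ may be any measure comparable to the uniform one.

\begin{proposition}\label{prop:ex}
The following units are elliptic. In (a)--(c), $\Sigma=\mathbb S^d$ and $s=k-q+\frac{d+1}2$.
\begin{enumerate}[label=(\alph*)]
\item Let $\Omega=\mathbb S^d$ and $\V=H^q$, with $q\in\{0,1\}$ and an integer $k>q$. Take $\phi_w(x)=\sigma_k(w\cdot x)$, and let $\PP$ be the homogeneous polynomials of degree $k$. Then $\B$ contains every smooth $g$ with $g(-x)=(-1)^{k+1}g(x)$.
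\item Take the same network on the hemisphere $\{x_{d+1}>0\}$, with $q=0$. This is equivalent to a ReLU$^k$ network with biases on $\R^d$ and a data density comparable to $(1+|x|)^{-d-2k-1}$. In these coordinates $\B$ contains every Schwartz function.
\item Let $\Omega\subset\R^d$ be a simplex with barycentric coordinates $\pi_i(x)$. Let $\V=H_0^1$, $q=1$, $k\ge2$, $k\equiv d \pmod 2$, $\PP=\{0\}$, and
\[
\phi_w(x)=\sum_{e\in\{\pm1\}^{d+1}}e_1\cdots e_{d+1}\ \sigma_k\Big(\sum_ie_iw_i\pi_i(x)\Big).
\]
\item Let $\Omega=(0,1)^d$, $\V=H_0^1$, $\Sigma=\R^d/2\mathbb Z^d$, $\PP=\{0\}$ and $s>d+1$. Take the polyharmonic units $\phi_w(x)=\sum_{n\in\mathbb N_+^d}|n|^{-s-1}\prod_i\sin(\pi n_iw_i)\sin(\pi n_ix_i)$. Then $\B$ contains every function with a smooth odd periodic extension.
\end{enumerate}
In (b)--(d), $\B$ is dense in $\V$.
\end{proposition}

From now on the units are elliptic. The constants $c,C,m_0$ may depend on $d$, the units, the equation and its data, and the fixed quantities in each statement. They never depend on $m$, $\lambda$, $t$ or the trajectory.

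\begin{definition}\label{def:init}
The \emph{random initialization} $N_0$ has uniformly distributed $w_j$, outer weights $a_j=\xi_j/\sqrt m$, and $p=0$. All these variables are independent, and the $\xi_j$ have a common symmetric law with variance one and finite fourth moment. A trajectory is \emph{admissible} if $0\le\lambda\le m^{-2\gamma}$ and $Z\le m^{-\gamma}$. We write
\[
\varepsilon_m=\big((\log m)^2/m\big)^\gamma,\qquad \kappa_*=\gamma/(2\gamma+1).
\]
\end{definition}

Our first theorem is the approximation result that NED needs. It concerns all networks near a given function.

\begin{theorem}\label{thm:tan}
There is a quantity $h(\theta)$, depending only on the inner weights, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $g\in\B$ there is a direction $\alpha$, involving only the linear parameters $a$, such that
\[
\|D_\theta\alpha-g\|_\V\le C\,h(\theta)\|g\|_\B,\qquad|\alpha|\le C\|g\|_\B .
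\]
\item If $v=\Lambda\mu+p$ with $\mu\ge c_0\,dy$ and $c_0>0$, then every network satisfies
$c_0\,h(\theta)\le C\|N(\cdot;\theta)-v\|_\V$, where $C$ depends only on the units.
\item Let $0<\kappa<\kappa_*$ and $m\ge m_0$. With probability at least $1-1/m$, the following holds for all networks and all $g$ with $\|g\|_\B\le m^\kappa$:
\[
\|N(\cdot;\theta)-N_0-g\|_\V\le m^{\kappa-\gamma}\quad\Longrightarrow\quad h(\theta)\le C\varepsilon_m .
\]
\end{enumerate}
\end{theorem}

The bound in (ii) is linear in the error, which is what Gronwall's inequality requires. In (iii), the conclusion is smaller than the hypothesis by a power of $m$, which allows a continuity argument. We apply (iii) first to supervised learning, with no offset and no change to the method.

\begin{theorem}\label{thm:sup}
Let $\V=L^2(\Omega)$, $f\in\B$, $\ell=0$, $0<\kappa<\kappa_*$ and $m\ge m_0$. Let $u$ solve \eqref{eq:ode} with $u_0=N_0$. With probability at least $1-C/m$, every admissible trajectory from the random initialization satisfies
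\[
\|U(t)-u(t)\|\le
\begin{cases}
C\varepsilon_m\sqrt{\log m},&0\le t\le\kappa\log m,\\
C(1+\|N_0\|)\,m^{-\kappa},&t\ge0 .
\end{cases}
\]
For $\lambda=0$, the second bound also holds if $U$ and $u$ start from $\varsigma N_0$, uniformly in $0<\varsigma\le1$.
\end{theorem}

Here $\mathbb E\|N_0\|^2\le C$. For ReLU networks, $\kappa_*=(d+3)/(4d+6)$, which exceeds $1/4$ in every dimension. The last assertion covers the mean-field scale $\varsigma=m^{-1/2}$ and arbitrarily small initializations.

For PDEs we use the smoothness condition
\begin{equation}\label{eq:smooth}
u-u_0\in C^1([0,\infty);\B),\qquad\int_0^\infty\big(\|\partial_tu\|_\B+\|\partial_tu\|_\B^2\big)\,dt<\infty .
\end{equation}
It holds for \eqref{eq:ode} when $f-u_0\in\B$. It also holds for smooth second order problems that respect the symmetry in (a) or (d), because $\partial_tu$ then decays exponentially in every Sobolev norm on the sphere or torus. The next theorem subtracts the initial network from the output, a device used in \cite{COB,KH}.

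\begin{theorem}\label{thm:cen}
Assume \eqref{eq:smooth}, and let $\ell=u_0-N_0$ and $m\ge m_0$. With probability at least $1-1/m$, every admissible trajectory from the random initialization satisfies
\[
\sup_t\|U(t)-u(t)\|_\V\le C\varepsilon_m .
\]
\end{theorem}

Randomness can be replaced by positivity. The result is then a stability estimate for every width and every initial parameter.

\begin{theorem}\label{thm:pos}
Assume \eqref{eq:smooth}. Suppose that $u(t)-\ell=\Lambda\mu_t+p_t$ with $\mu_t\ge c_0\,dy$ for all $t$, where $c_0>0$. Then every NED trajectory, with any $\lambda\ge0$, satisfies
\[
\sup_t\|U(t)-u(t)\|_\V^2\le C\big(\|U(0)-u_0\|_\V^2+\lambda+Z^2\big).
\]
\end{theorem}

The next proposition shows that the rate $m^{-\gamma}$ cannot be improved, even for a single smooth function. It also shows that the arbitrary initialization proposed in \cite{NED} fails in general. Part (ii) is a version of the spurious valleys of \cite{VBB}.

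\begin{proposition}\label{prop:low}
\begin{enumerate}[label=(\roman*)]
\item Let $v=\Lambda\mu+p$, where $\mu$ or $-\mu$ is at least $c_0\,dy$ on some cube, with $c_0>0$. Then every network of width $m$ satisfies $\|N-v\|_\V\ge cm^{-\gamma}$. This applies to every $v$ with a nonzero continuous density.
\item In example (a), take the uniform measure, $q=0$ and $k$ odd. Let $f=\Lambda\rho$, where $\rho$ is continuous, has positive integral, and is negative somewhere. For every $m$, the loss $\|N-f\|^2$ has a local minimizer with $\|N-f\|\ge c$. It is a steady state of NED for every $\lambda$.
\end{enumerate}
\end{proposition}

A fixed offset makes Theorem \ref{thm:pos} applicable to every smooth problem, and a growing offset removes the smoothness condition. For $B>0$, put $\ell=u_0-B\Lambda1$. Place one neuron at the center of each cell of the finest dyadic grid of $Y$ with at most $m$ cells, and place the others anywhere. Choose $a$ so that $N$ is a best approximation of $B\Lambda1$ in $\V$. We call this the \emph{grid initialization}.

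\begin{corollary}\label{cor:opt}
Consider admissible trajectories from the grid initialization, with $m\ge m_0$.
\begin{enumerate}[label=(\roman*)]
\item Assume \eqref{eq:smooth} and fix $B>\int_0^\infty\|\partial_tu\|_\B\,dt$. Then, for every $t$,
\[
\|U(t)-u(t)\|_\V\le Cm^{-\gamma}\le C'\inf_\vartheta\|U(\cdot;\vartheta)-u(t)\|_\V ,
\]
where $\vartheta$ ranges over all parameters of width $m$. For trajectories on $[0,\infty)$,
\[
\limsup_{t\to\infty}J(U(t))-J(u^*)\le C\inf_\vartheta\big(J(U(\cdot;\vartheta))-J(u^*)\big).
\]
\item Assume only \eqref{eq:reg}, and let $\B$ be dense in $\V$. If $B=B_m\to\infty$ and $B_mm^{-\gamma}\to0$, then $\sup_t\|U(t)-u(t)\|_\V\to0$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

Part (ii) covers the Dirichlet problems in (c) and (d) without any symmetry of the coefficients or the data.

\section{Numerical Implementation of NED}

We now consider the forward Euler scheme of \cite{NED}, with a small Tikhonov term. At step $n$, draw $M$ fresh independent samples $x_i$ from $\Omega$ and compute
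\begin{equation}\label{eq:euler}
\alpha_n=\arg\min_\alpha\frac1M\sum_{i=1}^M\big|D_{\theta_n}\alpha-\mathbf R(\theta_n)\big|^2(x_i)+\lambda|\alpha|^2,
\qquad\theta_{n+1}=\exp_{\theta_n}(\eta\alpha_n).
\end{equation}
The exponential map is ordinary addition, except that weights on a sphere move along great circles. Between steps we put $\theta(n\eta+\tau)=\exp_{\theta_n}(\tau\alpha_n)$.

Assume that $\phi_w$, $\nabla_w\phi_w$ and $\mL\phi_w$ are uniformly bounded functions, that they are $\frac12$-H\"older in $w$ with values in $L^2(\Omega)$, and that $\mL\PP\subset L^\infty$. This holds in (a)--(d), with $\mL=I$ when $\V=L^2$, and with a second order operator with smooth coefficients otherwise. In (b) the fit is made in the hemisphere coordinates.

\begin{theorem}\label{thm:disc}
For every $A\ge2\gamma$ there is an exponent $A'$ with the following property for $m\ge m_0$. Suppose that $m^{-A}\le\lambda\le m^{-2\gamma}$, and that $T$, $|a(0)|$, $\|\ell\|_{L^\infty}$ and $\|\mL\ell\|_{L^\infty}$ are at most $m^A$. If $\eta=m^{-A'}$ and $M\ge m^{A'}$, then with probability at least $1-1/m$ the path $\theta(t)$ is an admissible trajectory on $[0,T]$.
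\end{theorem}

Thus the bounds of Section 3 hold for the iterates up to time $T$. For example, take $T=C\log m$ and bounded $u_0$ and $\mL u_0$ in Corollary \ref{cor:opt}(i). Then \eqref{eq:euler} returns a network with $\|U-u^*\|_\V\le Cm^{-\gamma}$ after a number of operations and samples polynomial in $m$. This bound includes the optimization, time stepping and generalization errors.

\section{Conclusion}

For elliptic units, closeness to the solution path forces the tangent space to approximate well. This gives global convergence of NED at finite width, uniformly in time and in the regularization, although the loss can have bad local minima at every width.

The results are limited to one hidden layer. They do not cover ridge units on a cube multiplied by a boundary factor, which are used in the experiments of \cite{NED}. The constants depend on the dimension, the exponent $A'$ is not optimized, and we do not know whether $\kappa_*$ is sharp. For the smooth solutions considered here, well-placed frozen neurons attain the same optimal rate. Whether NED gains from moving its neurons on singular solutions remains open.

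\appendix

\section{Notations and Definitions}

\subsection{Holes and Sobolev Spaces}

Dyadic cubes are obtained by repeatedly bisecting the unit cubes of $Y$, and $|Q|$ is the volume of $Q$. Cubes are \emph{non-overlapping} if their interiors are disjoint. For a network, put $y_j=y(w_j)$. By (E1),
\begin{equation}\label{eq:fold}
N(\cdot;\theta)\in\Lambda\Big(\sum_j\pm a_j\delta_{y_j}\Big)+\PP .
\end{equation}

\begin{definition}
A dyadic cube is \emph{empty} if its interior contains no $y_j$. A \emph{hole} is a maximal empty dyadic cube. We define
\[
h(\theta)^2=\sum_{\text{holes }Q}|Q|^{1+2\gamma}.
\]
\end{definition}

The holes are non-overlapping. For the grid initialization each has volume at most $C/m$, so $h\le Cm^{-\gamma}$.

For noninteger $s$ we use Sobolev--Slobodeckij seminorms. For non-overlapping cubes, $\sum_Q|\psi|_{H^s(Q)}^2\le|\psi|_{H^s(Y)}^2$. Since $s>d/2$, the Bramble--Hilbert lemma \cite{DS}, Sobolev embedding and scaling give
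\begin{equation}\label{eq:BH}
\inf_{\deg P<s}\|\psi-P\|_{L^\infty(Q)}\le C|Q|^{\gamma-1/2}|\psi|_{H^s(Q)} .
\end{equation}

Fix a function in $C_c^\infty((0,1)^d)$ with values in $[0,1]$ that equals one on the middle cube $[\frac14,\frac34]^d$. Let $\psi_Q$ be its rescaling to $Q$. For finitely many non-overlapping dyadic cubes,
\begin{equation}\label{eq:bump}
\Big\|\sum_Qc_Q\psi_Q\Big\|_{H^s(\R^d)}^2\le C\sum_Qc_Q^2\,|Q|^{1-2s/d}.
\end{equation}
For integer $s$ this follows from scaling and the disjoint supports. For other $s$ it follows by interpolating between the corresponding weighted $\ell^2$ spaces \cite[Theorem 5.4.1]{BL}.

\subsection{Elliptic Units}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
On $\mathbb S^d$, let $\mathcal K\nu(x)=\int\sigma_k(w\cdot x)\,d\nu(w)$. This symmetric operator acts by a scalar on the spherical harmonics of degree $n$. The scalar has absolute value comparable to $(1+n)^{-k-(d+1)/2}$ when $n-k$ is odd, and it vanishes when $n-k$ is even and positive \cite[Appendix D]{Bach}. Hence $\mathcal K:H^t\to H^{t+k+(d+1)/2}$ is bounded for every real $t$, and it is an isomorphism between the subspaces of parity $(-1)^{k+1}$.

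The coordinate hyperplanes cut the surface of $[-1,1]^{d+1}$ into unit $d$-cubes. Consider the group $\{\pm I\}$ in (a) and (b), and the group of all coordinate sign changes in (c). It permutes these cubes freely. Let $Y$ consist of a copy of one cube from each orbit, and let $\chi$ be the radial projection. Then (E1) follows from
\[
\sigma_k(-t)=(-1)^{k+1}\sigma_k(t)+(-t)^k
\]
in (a) and (b), and from antisymmetry in (c). In (c), we identify $v\in H_0^1(\Omega)$ with the function on $\mathbb S^d$ that is odd in each coordinate and equals $|\pi(x)|^{-k}v(x)$ at $\pi(x)/|\pi(x)|$. The two $H^1$ norms are equivalent, and such functions have parity $(-1)^{d+1}=(-1)^{k+1}$. In all three cases, (E2) follows from the boundedness of $\mathcal K:H^{-s}\to H^q$.

For (E3), transfer $\psi$ to the sphere by $\chi$. Extend it to a smooth function $\Psi$ of parity $(-1)^{k+1}$, odd in each coordinate in case (c). The function $r=\mathcal K^{-1}\Psi$ has the same symmetry. With $\chi_*\nu$ the image measure,
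\[
\int\psi\,d\nu=\int_{\mathbb S^d}r\,\mathcal K(\chi_*\nu),\qquad\|r\|_{H^{-q}}\le C\|\psi\|_{H^s(\R^d)} .
\]
In (a), $r$ is orthogonal to $\PP$ by parity, which proves (E3). In (c), the last integral equals $2^{-d-1}\int r\,\Lambda\nu$, which again proves it.

In (b), the north pole is a vertex of the cubes, so $\Psi$ vanishes near it. Differentiate the homogeneous function $w\mapsto\int r(x)\sigma_k(w\cdot x)\,dx$ on $\R^{d+1}$ $k$ times at the pole. This shows that $r$ is orthogonal to $\PP$ on the hemisphere as well. Modulo $\PP$, the function $\mathcal K(\chi_*\nu)$ has the parity of $r$. Hence $\int\psi\,d\nu=2\int_{x_{d+1}>0}r\,(\Lambda\nu+p)$ for every $p\in\PP$, and (E3) follows.

The substitution $x\mapsto(x,1)/\sqrt{1+|x|^2}$, with functions divided by $(1+|x|^2)^{k/2}$, gives the stated form of (b) on $\R^d$. Schwartz functions become smooth functions that vanish to infinite order at the equator. In each case, applying $\mathcal K^{-1}$ to a smooth function with the appropriate symmetry gives a bounded density.

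In (d), take $Y=[0,1]^d$. Property (E1) holds by oddness in each $w_i$. By Parseval's identity, $\|\Lambda\nu\|_{H^1}$ is comparable to the $H^{-s}$ norm of the odd periodic extension of $\nu$. Duality gives (E2), and testing with the odd periodic extension of $\psi$ gives (E3). The claim about $\B$ follows from the sine series. Finally, in (b)--(d) the space $\B$ contains $C_c^\infty(\Omega)$, so it is dense in $\V$.
\end{proof}

\section{Tangent Space Approximation and Convergence of NED}

\subsection{Preliminaries}

The first lemma shows that a network pays for each of its empty cubes, however large its outer weights are.

\begin{lemma}\label{lem:bessel}
Let $v=\Lambda\mu+p$, and let $\mathcal Q$ be a family of non-overlapping cubes that are empty for the network $N$. Then
\[
\sum_{Q\in\mathcal Q}|Q|^{2\gamma-1}\Big(\int\psi_Q\,d\mu\Big)^2\le C\|N-v\|_\V^2 .
\]
\end{lemma}

\begin{proof}
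We may assume that $\mathcal Q$ is finite. By \eqref{eq:fold}, $v-N\in\Lambda\nu+\PP$ for a measure $\nu$ that agrees with $\mu$ in the interior of each $Q$. Let $S$ be the sum in the statement. Put $c_Q=|Q|^{2\gamma-1}\int\psi_Q\,d\mu$ and $\psi=\sum c_Q\psi_Q$. Then $\int\psi\,d\nu=S$, and $\|\psi\|_{H^s}^2\le CS$ by \eqref{eq:bump}. Now apply (E3).
\end{proof}

The second lemma shows that the random initialization is visible in every cube that is not too small. Write $N_0\in\Lambda\mu_0+\PP$ as in \eqref{eq:fold}.

\begin{lemma}\label{lem:random}
For $m\ge m_0$ there are numbers $n\asymp\log m$ and $v_0\asymp(\log m)^2/m$, and a constant $c_1\in(0,1)$, such that the following holds with probability at least $1-1/m$. Every dyadic cube $Q$ with $|Q|\ge v_0$ contains a dyadic cube $R$ with
\[
|R|=|Q|/n,\qquad\Big|\int\psi_R\,d\mu_0\Big|\ge c_1|R|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $C_1$ be a large constant. Let $n$ be the least power of $2^d$ that is at least $C_1\log m$, and let $v_0=nC_1(\log m)/m$. At most $Cm$ dyadic cubes $R$ have $|R|\ge v_0/n$. By (E1) and Chernoff's bound, the middle cube of each of them contains at least $cm|R|$ of the points $y_j$, except on an event of probability at most $1/(2m)$. Here $c$ does not depend on $C_1$.

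Condition on inner weights with this property. The variables $X_R=\int\psi_R\,d\mu_0$ are sums of independent symmetric terms, and they are independent for non-overlapping $R$. They satisfy $\mathbb EX_R^2\ge c|R|$ and $\mathbb EX_R^4\le C(\mathbb EX_R^2)^2$. By the Paley--Zygmund inequality, $|X_R|\ge c_1|R|^{1/2}$ with probability at least $c_1$, for a small $c_1$ independent of $C_1$. All $n$ subcubes of a given $Q$ fail with probability at most $(1-c_1)^n\le m^{-3}$. A union bound over $Q$ finishes the proof.
\end{proof}

The third lemma bounds the growth of the error $E=U-u$ in terms of $h$. We measure the error by the relative energy
\[
\EE=J(U)-J(u)-J'(u)[E],\qquad c\|E\|_\V^2\le\EE\le C\|E\|_\V^2 .
\]
The proof uses Theorem \ref{thm:tan}(i), which is proved independently below.

\begin{lemma}\label{lem:track}
Along an NED trajectory, the following holds at almost every time. For any $g\in\B$, with $r=\|\partial_tu-g\|_\V+h(\theta)\|g\|_\B$,
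\[
\dot\EE\le C\big(r\,\EE^{1/2}+r^2+\|\partial_tu\|_{L^\infty}\EE+\lambda\|g\|_\B^2\big)+z^2 .
\]
In particular, under \eqref{eq:smooth} and with $b=\|\partial_tu\|_\B$,
\begin{equation}\label{eq:track}
\dot\EE\le C(b+b^2)\big(\EE+h(\theta)^2+\lambda\big)+z^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathcal A=J'(U)-J'(u)$, so that $\|\mathcal A\|_{\V^*}\le C\EE^{1/2}$. Differentiation and Taylor's formula give
\[
\dot\EE=\mathcal A[\dot E]-\int_\Omega\big(f(U,\cdot)-f(u,\cdot)-\partial_uf(u,\cdot)E\big)\partial_tu
\le\mathcal A[\dot E]+C\|\partial_tu\|_{L^\infty}\EE .
\]
Take $\alpha$ from Theorem \ref{thm:tan}(i) and put $e=D_\theta\alpha-\partial_tu$. Then $\|e\|_\V\le Cr$. The direction $\beta=\dot\theta-\alpha$ satisfies $D_\theta\beta=\dot E-e$. Subtracting the weak form of \eqref{eq:pde} from \eqref{eq:ned}, we obtain
\[
\mathcal A[\dot E]=\mathcal A[e]-(\dot E,\dot E-e)-\lambda|\beta|^2+(\zeta-\lambda\alpha)\cdot\beta
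\le\mathcal A[e]+\tfrac14\|e\|^2+\tfrac12z^2+\tfrac\lambda2|\alpha|^2 .
\]
This proves the first bound. For \eqref{eq:track}, take $g=\partial_tu$, and use $\|\partial_tu\|_{L^\infty}\le Cb$ and $2h\EE^{1/2}\le h^2+\EE$.
\end{proof}

\subsection{Main Theorems}

\begin{proof}[Proof of Theorem \ref{thm:tan}]
\textbf{Part (i).} Elements of $\PP$ are represented exactly, so let $g=\Lambda\rho$ with $\|\rho\|_{L^\infty}=1$. Fix a power of two $K\ge2$. Call a dyadic cube $Q$ \emph{covered} if none of its $K^d$ dyadic subcubes of volume $|Q|/K^d$ is empty. By Markov's inequality for polynomials, we can choose $K$, depending only on $s$ and $d$, so that on every covered cube
\begin{equation}\label{eq:norming}
\|P\|_{L^\infty(Q)}\le2\max_{y_j\in\operatorname{int}Q}|P(y_j)|\qquad(\deg P<s).
\end{equation}
If some unit cube of $Y$ is not covered, then $h\ge c$ and $\alpha=0$ works.

Otherwise, start from the unit cubes, and replace a cube by its $2^d$ children whenever all of them are covered. A covered cube contains at least two distinct points $y_j$, so the process stops. The result is a finite partition $\mathcal Q$ of $Y$ into covered cubes. Each $Q\in\mathcal Q$ contains an empty cube of volume $|Q|/(2K)^d$. The hole containing this cube lies inside $Q$, because $Q$ is not empty. Therefore
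\begin{equation}\label{eq:part}
\sum_{Q\in\mathcal Q}|Q|^{1+2\gamma}\le Ch^2 .
\end{equation}

By \eqref{eq:norming} and the Hahn--Banach theorem, each $Q\in\mathcal Q$ has weights $c_j$, indexed by the points $y_j\in\operatorname{int}Q$, such that
\[
\sum_j|c_j|\le2|Q|,\qquad\sum_jc_jP(y_j)=\int_QP\rho\quad(\deg P<s).
\]
Put $c_j=0$ for all remaining points. For $\psi\in H^s(Y)$, the estimates \eqref{eq:BH} and \eqref{eq:part} and the Cauchy--Schwarz inequality give
\[
\Big|\int_Y\psi\rho-\sum_jc_j\psi(y_j)\Big|\le C\sum_{Q\in\mathcal Q}|Q|^{\gamma+1/2}|\psi|_{H^s(Q)}\le Ch\|\psi\|_{H^s(Y)} .
\]
By (E2), $\|g-\sum_jc_j\phi_{\chi(y_j)}\|_\V\le Ch$. By (E1), the sum equals $D_\theta\alpha$ for a direction in the linear parameters with $|\alpha|\le C\sum_j|c_j|\le C$.

\textbf{Part (ii).} Apply Lemma \ref{lem:bessel} to the holes, using $\int\psi_Q\,d\mu\ge2^{-d}c_0|Q|$.

\textbf{Part (iii).} Work on the event of Lemma \ref{lem:random}. Let $\rho$ be the density of $g$, and put $\mu=\mu_0+\rho\,dy$ and $v_1=(c_1/2)^2m^{-2\kappa}$. If $v_0\le|Q|\le v_1$, the subcube $R$ of that lemma satisfies
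\[
\Big|\int\psi_R\,d\mu\Big|\ge c_1|R|^{1/2}-m^\kappa|R|\ge\frac{c_1}2|R|^{1/2}.
\]
Consider any family of non-overlapping cubes that are empty for $N(\cdot;\theta)$ and have volumes in $[v_0,v_1]$. Lemma \ref{lem:bessel}, applied to their subcubes $R$, gives
\begin{equation}\label{eq:count}
\sum_Q|Q|^{2\gamma}\le Cn^{2\gamma}m^{2\kappa-2\gamma}.
\end{equation}
The condition $\kappa<\kappa_*$ is equivalent to $2\kappa-2\gamma<-4\kappa\gamma$. So the right side of \eqref{eq:count} is $o(v_1^{2\gamma})$. Also $v_0=o(v_1)$, since $\kappa<1/2$. For large $m$, it follows that no empty cube has volume in $(2^{-d}v_1,v_1]$. A larger empty cube would contain such a cube, so every hole has volume at most $v_1$. We sum separately over the holes of volume below $v_0$ and the others, and use \eqref{eq:count} for the latter:
\[
h^2\le|Y|\,v_0^{2\gamma}+v_1\cdot Cn^{2\gamma}m^{2\kappa-2\gamma}\le C\varepsilon_m^2 .\qedhere
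\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sup}]
Choose $\bar\kappa\in(\kappa,\kappa_*)$ and put $T=\kappa\log m$. With probability at least $1-C/m$, Theorem \ref{thm:tan}(iii) holds with $\bar\kappa$, and $|a(0)|^2\le2$ by Chebyshev's inequality. We work on this event.

\textbf{Step 1 (the tangent space up to time $T$).} The function $e^tU(t)$ is a network with the same inner weights as $U(t)$, and
\[
e^tU(t)-N_0-(e^t-1)f=e^tE(t).
\]
For $t\le T$ and large $m$, we have $\|(e^t-1)f\|_\B\le m^{\bar\kappa}$. Hence $h(\theta(t))\le C\varepsilon_m$ on any interval $[0,t_1]\subset[0,T]$ on which
\begin{equation}\label{eq:boot}
e^t\|E(t)\|\le m^{\bar\kappa-\gamma}.
\end{equation}

\textbf{Step 2 (the error up to time $T$).} At each time in such an interval, choose $\alpha$ with $|\alpha|\le C$ such that $r=D_\theta\alpha-f$ has norm at most $C\varepsilon_m$. Regard $a$ as a parameter direction, so that $D_\theta a=U$. Note that $\dot U+U-f=\dot E+E$. Taking $\beta=\dot\theta+a-\alpha$ in \eqref{eq:ned} gives
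\[
\|\dot E+E\|^2+\lambda|\dot\theta|^2+\frac\lambda2\frac{d}{dt}|a|^2
=(\dot E+E,r)+\lambda\dot\theta\cdot\alpha+\zeta\cdot(\dot\theta+a-\alpha).
\]
By Young's inequality,
\[
\|\dot E+E\|^2+\lambda\frac d{dt}|a|^2\le\|r\|^2+2\lambda|\alpha|^2+(2+T)z^2+\frac{\lambda|a|^2}T .
\]
Gronwall's inequality and admissibility yield $\int_0^{t_1}\|\dot E+E\|^2\le C\varepsilon_m^2\log m$. Since $E(t)=\int_0^te^{\tau-t}(\dot E+E)(\tau)\,d\tau$, we get $\|E(t)\|\le C\varepsilon_m\sqrt{\log m}$ on $[0,t_1]$.

Because $e^t\le m^\kappa$ and $\kappa<\bar\kappa$, this improves \eqref{eq:boot} by a factor of two for large $m$. As $E(0)=0$, continuity shows that \eqref{eq:boot} holds at all times $t\le T$ at which the trajectory is defined. This proves the first bound.

\textbf{Step 3 (later times).} For $t\ge T$ we have $\|u(t)-f\|\le m^{-\kappa}\|N_0-f\|$. By \eqref{eq:energy},
\[
\|U(t)-f\|\le\|U(T)-f\|+Z\le\|E(T)\|+m^{-\kappa}\|N_0-f\|+Z .
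\]
Together with Step 2, this proves the second bound.

\textbf{Step 4 (other scales).} Let $\lambda=0$ and $U(0)=\varsigma N_0$. Define a new time $\tau$ by $e^t-1=\varsigma(e^\tau-1)$, and put $\widetilde U(\tau)=e^{t-\tau}U(t)/\varsigma$. Then $\partial_\tau\widetilde U+\widetilde U=\partial_tU+U$. Multiplying $a$ by a positive number does not change the range of $D_\theta$. Hence $\widetilde U$ is an NED trajectory from $N_0$. The two errors are related by
\[
E(t)=\frac{\varsigma e^\tau}{1+\varsigma(e^\tau-1)}\,\widetilde E(\tau),
\]
and the factor is at most one when $\varsigma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cen}]
Here $E=N-N_0-(u-u_0)$ and $E(0)=0$. Fix $\kappa=\kappa_*/2$. By \eqref{eq:smooth}, $\|u(t)-u_0\|_\B\le m^\kappa$ for all $t$ when $m$ is large. On any initial interval where $\|E\|_\V\le m^{\kappa-\gamma}$, Theorem \ref{thm:tan}(iii) gives $h\le C\varepsilon_m$. Since $b+b^2$ is integrable on $(0,\infty)$, Gronwall's inequality in \eqref{eq:track} gives $\|E\|_\V\le C\varepsilon_m$ there, with $C$ independent of the interval. For large $m$ this is less than $\frac12m^{\kappa-\gamma}$. By continuity the bound holds along the whole trajectory.
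\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Since $E=N-(u-\ell)$, Theorem \ref{thm:tan}(ii) gives $h^2\le C\EE$ at every time. So \eqref{eq:track} becomes $\dot\EE\le C(b+b^2)(\EE+\lambda)+z^2$, and
\[
\EE(t)\le\big(\EE(0)+\lambda+Z^2\big)\exp\Big(C\int_0^\infty(b+b^2)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
\textbf{Part (i).} We may take the cube to be dyadic. Divide it into equal dyadic cubes whose number lies between $2m$ and $2^{d+1}m$. At least $m$ of them are empty. Lemma \ref{lem:bessel} gives $\|N-v\|_\V^2\ge c\,m\cdot m^{-1-2\gamma}$.

\textbf{Part (ii).} All units have the same mean $c_k>0$, and the elements of $\PP$ have mean zero. So the loss has compact sublevel sets in $\{a_1,\dots,a_m\ge0\}$ and attains its minimum there. For every $p\in\PP$, the average over $w$ of $(f-p,\phi_w)$ is $c_k^2\int\rho>0$. Hence some $a_j$ is positive at the minimum.

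Splitting that neuron into copies makes all $a_j$ positive without changing the function. We obtain a local minimizer of the unconstrained loss, and the constant path there satisfies \eqref{eq:ned} with $\zeta=0$. Since $k$ is odd, all signs in \eqref{eq:fold} are positive. Apply (E3) to $N-f$ with a fixed nonzero $\psi\ge0$ supported where $\rho<0$. This gives $\|N-f\|\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
The grid has $h\le Cm^{-\gamma}$. By Theorem \ref{thm:tan}(i), $\|E(0)\|_\V\le CBm^{-\gamma}$.

\textbf{Part (i).} The density of $u(t)-\ell=B\Lambda1+u(t)-u_0$ is at least $B-\int_0^\infty b>0$. The same is true for $u^*-\ell$. The upper bound now follows from Theorem \ref{thm:pos}, and the lower bound from Proposition \ref{prop:low}(i). The statement about energies follows because $J(v)-J(u^*)\asymp\|v-u^*\|_\V^2$.

\textbf{Part (ii).} By \eqref{eq:energy}, the function $U(t)-u_0=N-B_m\Lambda1$ is bounded in $\V$, uniformly in $t$ and $m$. Theorem \ref{thm:tan}(ii) gives $h\le C/B_m$ at all times. Let $0<\epsilon<1$. By density, choose $g\in C_c((0,\infty);\B)$ such that $\delta=\|\partial_tu-g\|_\V$ satisfies $\int(\delta+\delta^2)\le\epsilon$. Put $r_m=\delta+C\|g\|_\B/B_m$. Lemma \ref{lem:track} and $\EE^{1/2}\le1+\EE$ give
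\[
\dot\EE\le C\big(r_m+\|\partial_tu\|_{L^\infty}\big)\EE+C\big(r_m+r_m^2+\lambda\|g\|_\B^2\big)+z^2 .
\]
By Gronwall's inequality, $\limsup_m\sup_t\EE\le C\epsilon$, with $C$ independent of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
We write $\mathrm{poly}(m)$ for a power of $m$ whose exponent is independent of $A'$. Put $G(\theta)=D_\theta^*D_\theta$ and $v(\theta)=D_\theta^*\mathbf R(\theta)$, with adjoints in $L^2(\Omega)$. Let $\widehat G_n$ and $\widehat v_n$ be their sample versions at $\theta_n$, so that $(\widehat G_n+\lambda)\alpha_n=\widehat v_n$. During step $n$, use an orthonormal frame that is parallel along the geodesic. In this frame $\dot\theta=\alpha_n$, and \eqref{eq:ned} holds with
\[
\zeta=\big(G(\theta(t))-\widehat G_n\big)\alpha_n+\widehat v_n-v(\theta(t)).
\]

Suppose that the integral of $z^2$ up to the start of step $n$ is at most one. Then \eqref{eq:energy} and the Cauchy--Schwarz inequality give
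\[
|a(n\eta)|\le|a(0)|+\Big(\frac{2T}\lambda\big(J(U(0))-J(u^*)+1\big)\Big)^{1/2}\le m^{C_0},
\]
with $C_0$ independent of $n$ and $A'$. On the set $|a|\le m^{C_0}+1$, the residual and the entries of $D_\theta$ are bounded pointwise by $\mathrm{poly}(m)$. They are also $\frac12$-H\"older in $L^2$ along geodesics, with constant $\mathrm{poly}(m)$. Comparison with $\alpha=0$ in \eqref{eq:euler} gives $|\alpha_n|\le\|\mathbf R\|_{L^\infty}/\sqrt\lambda\le\mathrm{poly}(m)$. For large $A'$, the whole step therefore stays in this set, and $G$ and $v$ change by at most $\mathrm{poly}(m)\eta^{1/2}$ during it.

Conditionally on the earlier steps, Hoeffding's inequality gives
\[
|\widehat G_n-G(\theta_n)|+|\widehat v_n-v(\theta_n)|\le\mathrm{poly}(m)M^{-1/4},
\]
except with probability at most $Cm^2e^{-\sqrt M/2}$. When this bound holds, $|\zeta|\le\mathrm{poly}(m)m^{-A'/4}$ throughout the step. Fix $A'$ so large that this implies $z^2\le m^{-A-2\gamma}$. By induction, if no step fails, the integral of $z^2$ over $[0,T]$ is at most $m^{-2\gamma}$. There are at most $m^{A+A'}+1$ steps, so the probability of a failure is at most $1/m$ for large $m$.
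\end{proof}

\end{document}
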